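\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Hel}{\mathrm{Hel}^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reinforcement Learning with Delayed, Composite Reward\\ under Arbitrary Anonymity Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an average-reward Markov Decision Process (MDP) whose rewards are paid in delayed fragments. The state-action pairs are partitioned into classes, and the learner sees only the total paid to each class at each time. Earlier work assumes one class per state. We ask what any other partition costs, and answer the question for all partitions. For long horizons and delay parameter at least $S$, the minimax regret is $\tilde\Theta(\sqrt{(DSA+\kappa)T})$. Here $S$ and $A$ count the states and actions, $D\geq20\log_2S$ bounds the diameter, and $T$ is the horizon. The number $\kappa$ is the largest value of $\alpha u^2/j$ such that $u$ states each have $\alpha$ actions within a common set of $j$ classes. In particular, every partition into $m$ classes of equal size has minimax regret $\tilde\Theta(\sqrt{(D+S/m)SAT})$, however the pairs are assigned. About $S/D$ classes are thus necessary and sufficient to match the rate without delay, and they need not reveal the state.
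\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent improves its decisions by relating rewards to the actions that caused them. Delay makes this relation hard to see. An advertisement produces purchases over several days, and these are mixed with the purchases produced by other advertisements. The advertiser receives a report with one total for each value of some label, such as the product category, the advertisement shown, or a coupon code.

\citet{mondal} introduced an MDP model of this situation in which the label is the \emph{state} that generated the reward. They called it partial anonymity and proved a regret bound of $\tilde{\mathcal O}(DS\sqrt{AT}+d(SA)^3)$, where $d$ measures the delay. Their estimator depends on this choice of label. A deterministic policy uses one action in each state, so over a long epoch each total reflects essentially one state-action pair.

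This raises a question about the model itself. Is the state a particularly valuable label, or only a convenient one? Would totals per action, or per arbitrary code, do equally well? We determine the value of every labelling.

\subsection{The Challenge and Our Contribution}

With general labels, each total mixes several pairs that the policy uses together. One can separate them by regressing the totals on visit counts, with a confidence set for each class. This charges every class for all the states it meets. For action labels the resulting count is the same as with no labels at all. It ignores the fact that a policy cannot use all of these classes heavily at once.

We show that the cost of a partition is governed by one combinatorial quantity, its \emph{crowding number} $\kappa$. Our algorithm, $\mathrm{PEEL}$, has expected regret $\tilde{\mathcal O}(\sqrt{(DSA+\kappa)T})$, plus terms polylogarithmic in $T$, with unknown transitions (Theorem~\ref{thm:upper}). A matching lower bound holds for each partition separately (Theorem~\ref{thm:lower}). There are three consequences for the leading term.
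\begin{itemize}
\item Any $S$ classes of equal size are as good as the state labels, and about $S/D$ such classes already suffice.
\item Action labels give $\sqrt{(DSA+S^2)T}$. They match the rate without delay when $DA\geq S$.
\item A learner that may attach one of $m$ labels to each step adaptively does no better than one given an arbitrary balanced partition into $m$ classes.
\end{itemize}
The main tool is Lemma~\ref{lem:width}. It shows that, after exploration that treats a set of classes equally, the estimation error coming from some third of them is small simultaneously for all nearly optimal policies. We fix the estimates of that third and repeat on the rest.

\subsection{Relevant Literature}

\textbf{Regret without Delay:} \citet{jaksch} proved the lower bound $\Omega(\sqrt{DSAT})$. It is matched by \citet{zhangji}, \citet{boone}, and \citet{zamir}. These algorithms know the rewards or observe them individually.

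\textbf{Anonymity in Bandits:} Delayed anonymous rewards are studied by \citet{pike}, \citet{cesa}, and \citet{wang}. In a bandit, one can isolate an arm by repeating it. \citet{esfandiari} consider several users whose rewards are seen only in groups, which the learner forms.

\textbf{Aggregated Rewards in MDPs:} The closest work is \citet{mondal}, which treats the partition by state and leaves the one-class partition open. In episodic MDPs, rewards summed over a trajectory \citep{efroni,zhangtraj} or over its segments \citep{du,liu} are handled by regression on visit counts, and \citet{zhangtraj} obtain the minimax rate for trajectory sums. Those models vary the aggregation over time, whereas we vary it over state-action pairs.

\textbf{Techniques:} We borrow several ideas. Keeping a design independent of the current reward noise goes back to \citet{auer}. Comparing true and estimated gaps in both directions across phases is familiar from \citet{simchi}. Occupancy polytopes over a confidence set appear in \citet{rosenberg}, and the sparsity of constrained occupancy measures in \citet{ross}. The linearization in Lemma~\ref{lem:width} is the Gaussian projection from the theory of $K$-convexity \citep{pisier}.

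\section{Problem Setting}

The MDP has state space $\mathcal S$ and action space $\mathcal A$, of sizes $S$ and $A$. Write $\cX=\mathcal S\times\mathcal A$, with typical element $x=(s,a)$. The mean reward $r:\cX\to[0,1]$ and the transition kernel $p$ are unknown. The diameter is at most a known integer $D\geq1$: any state can be reached from any other in expected time at most $D$. The optimal average reward is $\rho^*$.

At time $t$ the learner sees $s_t$ and chooses $a_t$. The pair $x_t=(s_t,a_t)$ generates a nonnegative sequence $\boldsymbol r_t(x_t)=(r_{t,\tau}(x_t))_{\tau\geq0}$, whose component $\tau$ is paid at time $t+\tau$. We use the assumptions of \citet{mondal}, with the independence from transitions made explicit.

\begin{assumption}\label{a1}
The sequences $\boldsymbol r_t(x)$, for $t\geq1$ and $x\in\cX$, are independent of one another and of the randomness of the transitions and the learner. The total $\|\boldsymbol r_t(x)\|_1$ has a law on $[0,1]$ that does not depend on $t$, with mean $r(x)$.
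\end{assumption}

\begin{assumption}\label{a2}
For a known $d\geq1$ and every $t$, almost surely $\sum_{j\geq0}\max_x\sum_{\tau\geq j}r_{t,\tau}(x)\leq d$.
\end{assumption}

The summands in Assumption~\ref{a2} are nonincreasing in $j$, so the $j$th is at most $d/(j+1)$. Hence the reward generated but still unpaid after time $t$ is at most
\begin{equation}\label{eq:backlog}
d\log(t+1).
\end{equation}

Fix a known partition $\cG$ of $\cX$ into $m$ \emph{classes}. After acting at time $t$, the learner observes
\[
y_t(g)=\sum_{\tau\leq t}r_{\tau,t-\tau}(x_\tau)\,\mathrm 1(x_\tau\in g),\qquad g\in\cG.
\]
Its regret is $\mathrm{Reg}(T)=T\rho^*-\sum_{t\leq T}\|\boldsymbol r_t(x_t)\|_1$.

For a set of classes $H\subseteq\cG$, let $u(H,\alpha)$ be the number of states that have at least $\alpha$ actions in the union of these classes. The \emph{crowding number} of $\cG$ is
\begin{equation}\label{eq:kappa}
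\kappa=\max_{\emptyset\neq H\subseteq\cG}\ \max_{1\leq\alpha\leq A}\frac{\alpha\,u(H,\alpha)^2}{|H|}.
\end{equation}
Informally, there are $\alpha u$ rewards to learn. Since $u$ states share $|H|$ totals, each reward needs $u/|H|$ times the usual number of samples.

Taking $H=\cG$ gives the first inequality below. The second follows from $\alpha u(H,\alpha)\leq|H|\max_g|g|$:
\begin{equation}\label{eq:kb}
S^2A/m\leq\kappa\leq S\max_{g\in\cG}|g|.
\end{equation}
The following examples are read off from the definition. The last two show that neither the number of classes nor the size of the largest class determines $\kappa$.
\begin{center}
\begin{tabular}{ll}
\hline
Partition & $\kappa$\\ \hline
By state (partial anonymity) & $SA$\\
One class (full anonymity) & $S^2A$\\
By action & $S^2$\\
Any $m$ classes of equal size & $S^2A/m$\\
One action pooled over all states, every other pair alone & $S^2$\\
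$k\leq S/2$ states pooled, every other state in its own class & $\Theta((k^2+S)A)$\\ \hline
\end{tabular}
\end{center}

\section{PEEL Algorithm}

The algorithm works in phases with accuracy $\epsilon=1,\frac12,\frac14,\dots$. It keeps a positive \emph{cost} $c:\cX\to\mathbb R$, which stands in for the suboptimality gap plus $\epsilon$. A phase consists of stages. Each stage explores at low cost and then fixes the reward estimates of at least a third of the remaining classes.

Let $C_0$ be a sufficiently large absolute constant, and set
\begin{gather*}
\iota=C_0\log(2SADdT),\quad \eta=10^{-4},\quad \Gamma=DSA+\kappa,\quad \bar\kappa=\max\{\kappa,SA\},\quad \Lambda=S^2A/\bar\kappa\geq1.
\end{gather*}
At accuracy $\epsilon$, the cost budget, the length scale, and the regularization are
\begin{equation}\label{eq:par}
b=\iota^9\Big(\frac{\Gamma}{S^2A\epsilon}+D^2+d\sqrt{m\bar\kappa}\Big),\qquad L=\frac b\epsilon,\qquad \lambda=\frac{\Lambda(m+S)}{L}.
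\end{equation}

\textbf{Flows.} For $n\in\mathbb R_+^{\cX}$, write $|n|$ for its sum and $n_g$ for its restriction to $g$. The \emph{flows} of a kernel $q$ form the cone
\[
\cF(q)=\Big\{\mu\in\mathbb R_+^{\cX}:\ \sum_a\mu(s,a)=\sum_x\mu(x)q(s|x)\ \text{ for all }s\Big\}.
\]
We write $f\preceq_q f'$ if $\ip\mu f\leq\ip\mu{f'}$ for all $\mu\in\cF(q)$, and $q\phi(x)=\sum_{s'}q(s'|x)\phi(s')$. If $q$ has finite diameter, the optimal average of a reward $f$ is $\rho=\max\{\ip\mu f:\mu\in\cF(q),|\mu|=1\}$ \citep{puterman}. A \emph{gap function} for $(q,f)$ is a nonnegative function of the form $\rho-f(x)+h(s)-qh(x)$. One exists by Lemma~\ref{lem:pot}.

\textbf{Transitions.} Let $N(x)$ be the number of visits to $x$ so far, replaced by $1$ if there are none. Let $\hat p$ be the empirical kernel, uniform at unvisited pairs. Define the set of kernels $\cP$ and the error level $e$ by
\[
\cP=\Big\{q:\big|\sqrt{q(s'|x)}-\sqrt{\hat p(s'|x)}\big|\leq2\sqrt{\iota/N(x)}\ \text{ for all }x,s'\Big\},\qquad e(x)=\min\Big\{1,\frac{144S\iota}{N(x)}\Big\}.
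\]

\textbf{Regression.} Consider a stage whose set of remaining classes is $H$, and put $\sigma_g^2(n)=|n_g|+L/|H|$. For each $g\in H$, the stage starts with $V_g=\lambda\,\mathrm{Id}\in\mathbb R^{g\times g}$ and $U_g=0\in\mathbb R^g$. To \emph{record} a time interval with visit counts $n$ and observed totals $Y_g=\sum_ty_t(g)$ is to perform
\[
V_g\gets V_g+n_gn_g^\top/\sigma_g^2(n),\qquad U_g\gets U_g+n_gY_g/\sigma_g^2(n),\qquad g\in H.
\]

States are grouped by how many actions they have in $\bigcup H$. Let $I=\lfloor\log_2A\rfloor+1$ and $u_i=u(H,2^{I-i})$. Let $X_i$ consist of the pairs in $\bigcup H$ whose state has at least $2^{I-i}$ actions there. Thus $\emptyset=X_0\subseteq\dots\subseteq X_I=\bigcup H$. Let $P_{g,i}$ be the inverse of the principal submatrix of $V_g$ on $g\cap X_i$, padded with zeros, and put $\Sigma_{g,i}=P_{g,i}-P_{g,i-1}$. These matrices sum to $V_g^{-1}$. They are positive semidefinite, because $z^\top P_{g,i}z$ is the maximum of $2\ip zv-v^\top V_gv$ over $v$ supported on $X_i$. We measure the new information in a count vector by the convex function
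\begin{equation}\label{eq:Phi}
\Phi(n)=\sum_{g\in H}\sum_{i=1}^Iw_i\frac{n_g^\top\Sigma_{g,i}n_g}{\sigma_g^2(n)},\qquad w_i=\Lambda\Big(1+\frac{u_i}{|H|}\Big).
\end{equation}

Finally, let $\theta_g\sim\mathcal N(0,V_g^{-1})$ be independent. For $J\subseteq H$, let $\theta_J\in\mathbb R^{\cX}$ equal $\theta_g$ on each $g\in J$ and zero elsewhere. For a compact set $\cB$, write $\|v\|_{\cB}=\max_{\mu\in\cB}|\ip\mu v|$.

\begin{algorithm}[t]
\caption{$\mathrm{PEEL}$}
\begin{algorithmic}[1]
\State $\epsilon\gets1$, $c\gets1$. The values $b,L,\lambda$ always follow \eqref{eq:par}.
\While{$\epsilon>\sqrt{\Gamma/T}$}\Comment{a phase}
\State $H\gets\cG$
\While{$H\neq\emptyset$}\Comment{a stage}
\State Reset $V_g,U_g$. Let $\cB\gets\mathrm{Explore}(c,b,\Phi)$, where $\Phi$ is \eqref{eq:Phi} for the current $V_g$.
\State Choose $H'\subseteq H$ with $|H'|\geq|H|/3$ minimizing $\E\|\theta_{H'}\|_{\cB}$.
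\State Set $\hat r_g\gets V_g^{-1}U_g$ for $g\in H'$, and $H\gets H\setminus H'$.
\EndWhile
\State Choose $\tilde r\in[0,1]^{\cX}$ with $\pm(\tilde r-\hat r)\preceq_{\hat p}\eta c$, and a gap function $\hat\Delta$ for $(\hat p,\tilde r)$.
\State $c\gets\hat\Delta+\epsilon/2$, then $\epsilon\gets\epsilon/2$
\EndWhile
\State Run $\mathrm{Explore}(c,b,\Phi)$ with the fixed function $\Phi(n)=16|n|/L$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\mathrm{Explore}(c,b,\Phi)$}
\begin{algorithmic}[1]
\Loop\Comment{a round}
\State Fix $\cB=\{\mu\in\bigcup_{q\in\cP}\cF(q):\ip\mu c\leq b\}$ and $\Psi(n)=\max\{\ip ne,\Phi(n)\}$ for this round.
\State If $\Psi\leq1$ on $\cB$, return $\cB$. Otherwise choose $q\in\cP$ and $\mu\in\cF(q)\cap\cB$ with $\Psi(\mu)>1$.
\State Let $\pi(a|s)\propto\mu(s,a)$, arbitrary at states without mass.
\State A \emph{trial} follows $\pi$ until its counts $n$ satisfy $\Psi(n)\geq1$ or $\ip nc\geq4b$. It \emph{succeeds} if $\Psi(n)\geq1$.
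\State Travel to a state that maximizes the success probability under $q$, and run one trial.
\State If $\Phi(n)\geq1$, record the trial.
\EndLoop
\end{algorithmic}
\end{algorithm}

\textbf{Travel.} The learner reaches a target state by repeated \emph{attempts}. An attempt fixes the current $\cP$ and $e$, and picks a policy that reaches the target in expected time at most $D$ under some $q\in\cP$. It follows this policy until it reaches the target, its counts satisfy $\ip ne\geq1$, or $2D$ steps have passed. It \emph{succeeds} in the first two cases.

Everything stops at time $T$. If a required choice does not exist, the learner acts arbitrarily from then on. The proof shows that this is unlikely.

\section{Regret Analysis}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a1} and~\ref{a2}, for every partition $\cG$ and every initial state, $\mathrm{PEEL}$ satisfies
\[
\E[\mathrm{Reg}(T)]\leq C\iota^{13}\Big(\sqrt{(DSA+\kappa)T}+D^2S^2A+dS^2A\sqrt{m\bar\kappa}\Big),
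\]
where $C$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $S,A\geq10$, $D\geq20\log_2S$, $d\geq S$, and $T\geq\max\{DSA,S^4A\}$. For every partition $\cG$ and every learner, there is an instance of diameter at most $D$ satisfying Assumptions~\ref{a1} and~\ref{a2} on which
\[
\E[\mathrm{Reg}(T)]\geq\frac1C\Big(\sqrt{DSAT}+\frac{\sqrt{\kappa T}}{\log T}\Big).
\]
In this instance the law of the whole sequence $\boldsymbol r_t(x)$ does not depend on $t$. If the learner may instead assign each step to one of $m$ classes when it acts, the bound holds with $\kappa=S^2A/m$.
\end{theorem}

The two theorems and \eqref{eq:kb} give the following.

\begin{corollary}
Assume the conditions of Theorem~\ref{thm:lower}, and let $T$ exceed a fixed polynomial in $S,A,D,d$. Then the minimax regret of every partition is $\tilde\Theta(\sqrt{(DSA+\kappa)T})$. If no class has more than $2SA/m$ pairs, this equals
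\[
\tilde\Theta\Big(\sqrt{(D+S/m)\,SAT}\Big),
\]
and no fixed or adaptive use of $m$ labels improves it by more than logarithmic factors.
\end{corollary}

For the partition by state, Theorem~\ref{thm:upper} gives $\tilde{\mathcal O}(\sqrt{DSAT}+D^2S^2A+dS^3A^{3/2})$. Regret is at most $T$, and $\min\{T,D^2S^2A\}\leq DS\sqrt{AT}$. Hence, up to logarithms, the general bound is never worse in this case than that of \citet{mondal}.

\subsection{Proof Sketch of Theorem~\ref{thm:upper}}

\textbf{Step 1:} We maintain that, on every flow of $p$, the cost $c$ is within a factor of $8$ of the true gap plus $\epsilon$. Each trial then has expected regret $\mathcal O(b)$.

\textbf{Step 2:} Trials and attempts succeed with probability at least $1/4$ (Lemma~\ref{lem:trial}). Each successful trial raises a potential, and a stage has $\tilde{\mathcal O}(S^2A)$ of them (Lemma~\ref{lem:count}). The crowding number enters through this potential.

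\textbf{Step 3:} When a stage ends, $\Phi\leq1$ on all flows of cost at most $b$. This implies that the noise in some third of the classes is uniformly small on these flows (Lemma~\ref{lem:width}).

\textbf{Step 4:} Delay matters only at the two ends of each recorded trial. Adding up the stages, the reward error is at most $\eta c$ on flows of $\hat p$ (Lemma~\ref{lem:reward}).

\textbf{Step 5:} The new cost has the property of Step 1 with $\epsilon/2$ (Lemma~\ref{lem:update}). The term $DSA$ arises here.

\textbf{Step 6:} The total regret is $\tilde{\mathcal O}(S^2Ab+\epsilon T)$ at the final accuracy $\epsilon\approx\sqrt{\Gamma/T}$.

\subsection{Limitation}

The result is statistical. $\mathrm{PEEL}$ maximizes a convex function and searches over sets of classes, and we do not give an efficient implementation. It needs $D$, $d$, and $T$, whereas the algorithm of \citet{mondal} needs only $d$. We have not optimized the logarithms or the additive terms. Finally, Theorem~\ref{thm:lower} assumes $d\geq S$. Some delay is needed for labels to matter, but we do not determine the rate for smaller $d$.

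\section{Conclusion}

We determined the leading term of the minimax regret, up to logarithms, for every way of grouping delayed rewards by their state-action pair. For balanced groupings, only the number of groups matters. Efficient algorithms and the case of short delays remain to be studied.

\appendix

\section{Flows and Changes of Kernel}

In the appendices, $C$ denotes absolute constants that do not depend on $C_0$. For kernels $q,q'$, put $\Hel(x)=\sum_{s'}(\sqrt{q(s'|x)}-\sqrt{q'(s'|x)})^2$.

\begin{lemma}\label{lem:pot}
If $f\preceq_qf'$, there is $\phi:\mathcal S\to\mathbb R$ with $f(x)\leq f'(x)+\phi(s)-q\phi(x)$ for all $x$. If $q$ has diameter at most $D'$ and $f'-f\leq B$, every such $\phi$ satisfies $\max\phi-\min\phi\leq BD'$.
\end{lemma}

\begin{proof}
Existence is Farkas' lemma. Moreover $q\phi(x)\leq\phi(s)+B$. Optional stopping along a fastest route from $s$ to $s'$ gives $\phi(s')\leq\phi(s)+BD'$.
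\end{proof}

\begin{lemma}\label{lem:tv}
Run a policy from a fixed state until a bounded stopping time. Suppose that, on every path, the sum of $\Hel(x_t)$ over the transitions observed is at most $1/16$. Then the probability of any event under $q$ and under $q'$ differs by at most $1/4$.
\end{lemma}

\begin{proof}
The Hellinger affinity of one transition is $1-\Hel(x)/2$. The affinity of the two path laws is the expected product of these factors under the kernel proportional to $\sqrt{qq'}$. It is therefore at least $31/32$, and the total variation distance is at most $\sqrt{1-(31/32)^2}\leq1/4$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $q$ have diameter at most $8D$. If $f\geq0$, $0\leq f'\leq24D$, and $f\preceq_qf'$, then $f\preceq_{q'}2f'+1920D^2\,\Hel$.
\end{lemma}

\begin{proof}
Take $\phi$ from Lemma~\ref{lem:pot}, with values in $[0,B]$ for $B=192D^2$. Put $\psi=2\phi-\phi^2/(2B)$. Fix $x=(s,a)$, and let $\delta=\phi-\phi(s)$, $v=q'(\delta^2)(x)$, and $k=2-\phi(s)/B\in[1,2]$. From $q-q'=2\sqrt{q'}(\sqrt q-\sqrt{q'})+(\sqrt q-\sqrt{q'})^2$ we get
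\[
|(q-q')\delta(x)|\leq2\sqrt{v\Hel(x)}+B\Hel(x)\leq\frac v{4B}+5B\Hel(x).
\]
Since $-q\delta(x)\geq f(x)-f'(x)$,
\[
\psi(s)-q'\psi(x)=-k\,q'\delta(x)+\frac v{2B}\geq f(x)-2f'(x)-10B\Hel(x).
\]
The left side integrates to zero against every flow of $q'$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

We may assume $\Gamma\leq T$. Fix a gap function $\Delta=\rho^*-r+h-ph$ for $(p,r)$, with $0\leq h\leq D$. Then $0\leq\Delta\leq D+1$ and $\Delta\preceq_p1$. There is also $\mu^*\in\cF(p)$ with $|\mu^*|=1$ and $\ip{\mu^*}\Delta=0$. Call $c$ \emph{valid at} $\epsilon$ if
\[
\epsilon\leq c\leq10D,\qquad \Delta+\epsilon\preceq_p8c,\qquad c\preceq_p8(\Delta+\epsilon).
\]
The initial cost is valid at $1$.

Put $\mathrm{Var}=p(h^2)-(ph)^2$. With probability at least $1-4S^2AT\exp(-\iota)$, at all times and for all $x,s'$,
\begin{equation}\label{eq:good}
\big|\sqrt{\hat p(s'|x)}-\sqrt{p(s'|x)}\big|\leq\sqrt{\frac\iota{N(x)}},\qquad
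|(\hat p-p)h(x)|\leq\sqrt{\frac{2\iota\mathrm{Var}(x)}{N(x)}}+\frac{D\iota}{N(x)}.
\end{equation}
The first is Chernoff's bound with $\mathrm{kl}(y,z)\geq(\sqrt y-\sqrt z)^2$, and the second is Bernstein's inequality. While \eqref{eq:good} holds, each set $\cP$ contains $p$ and every later $\hat p$. Moreover,
\begin{equation}\label{eq:hel}
\Hel(x)\leq e(x)/16\quad\text{between $p$ and any $q\in\cP$, whenever }e(x)<1.
\end{equation}
There are at most $C\iota$ phases, each with at most $C\iota$ stages.

\subsection{Counting trials and attempts}

\begin{lemma}\label{lem:trial}
If \eqref{eq:good} has held up to the start of a trial or attempt, then, run to completion, it succeeds with conditional probability at least $1/4$.
\end{lemma}

\begin{proof}
We first show that success has probability at least $1/2$ under the chosen kernel $q$. For an attempt this is Markov's inequality.

For a trial, consider the convex set $K=\{n\geq0:\Psi(n)\leq1\}$. It contains $0$ and each coordinate vector. Indeed $e\leq1$, and on a coordinate vector $\Phi$ is at most $\Lambda(|H|+S)/(\lambda L)\leq1$, or $16/L\leq1$ in the final call. The gauge $\inf\{z>0:n\in zK\}$ is convex, positively homogeneous, and hence subadditive. It is at least $1$ at $\mu$. It is at most $1$ on the counts of a failed or unfinished trial, and at most $2$ on those of a successful trial.

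Run $\pi$ under $q$ for $t$ steps, starting from the stationary law $\mu/|\mu|$, and cut the path into consecutive trials. Let $G_t$ and $F_t$ count the completed successes and failures. The expected count vector is $t\mu/|\mu|$. Jensen's inequality for the gauge, and the cost of each failure, give
\[
2\E G_t+\E F_t+1\geq t/|\mu|,\qquad 4b\,\E F_t\leq bt/|\mu|.
\]
Thus $\E[G_t-F_t]\geq t/(8|\mu|)-1/2$. If the success probability were at most $1/2$ from every state, we would have $\E[G_t-F_t]\leq1$ for all $t$, a contradiction.

In both a trial and an attempt, success is certain once an action brings $\ip ne$ to $1$. So the transitions needed to decide the outcome have total $e$ below $1$. Now apply \eqref{eq:hel} and Lemma~\ref{lem:tv}.
\end{proof}

\begin{lemma}\label{lem:count}
(a) Among any disjoint intervals in $[1,T]$, at most $CS^2A\iota^2$ satisfy $\ip ne\geq1$, where $n$ counts the visits in the interval and $e$ is taken at its start. (b) A stage records at most $CS^2A\iota^2$ trials.
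\end{lemma}

\begin{proof}
(a) Let $\nu=144S\iota$, and let $N_0(x)$ be the actual number of visits to $x$. Then $e\leq2\nu/(\nu+N_0)$. Each such interval therefore raises $\sum_x\log(\nu+N_0(x))$ by at least $\log(1+1/(2\nu))\geq1/(3\nu)$. The total rise is at most $SA\iota$.

(b) Let $V_{g,i}$ be the principal submatrix of $V_g$ on $g\cap X_i$. Consider the potential
\[
\sum_{g\in H}\sum_iw_i\log\frac{\det V_{g,i}}{\det V_{g,i-1}}.
\]
For a trial about to be recorded, put $a_{g,i}=n_g^\top P_{g,i}n_g/\sigma_g^2(n)$. Since $w_i\geq1$, we have $a_{g,i}\leq\Phi(n)$. By the matrix determinant lemma, the potential rises by
\[
\sum_{g,i}w_i\log\frac{1+a_{g,i}}{1+a_{g,i-1}}\geq\sum_{g,i}w_i\frac{a_{g,i}-a_{g,i-1}}{1+a_{g,i}}\geq\frac{\Phi(n)}{1+\Phi(n)}\geq\frac12.
\]
Each ratio of determinants is the determinant of a Schur complement of size $|g\cap(X_i\setminus X_{i-1})|$, whose eigenvalues lie in $[\lambda,\lambda+T]$. Also $|X_i\setminus X_{i-1}|\leq2^{I-i+1}u_i$, and $2^{I-i}u_i^2\leq\kappa|H|$ by \eqref{eq:kappa}. So the total rise is at most
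\[
\log(1+T/\lambda)\sum_iw_i|X_i\setminus X_{i-1}|\leq C\iota\,\Lambda(SA+2I\kappa)\leq CS^2A\iota^2.\qedhere
\]
\end{proof}

\subsection{Accuracy of the reward estimate}

The next lemma is proved in Appendix~\ref{app:width}.

\begin{lemma}\label{lem:width}
At the end of a stage, some $H'\subseteq H$ with $|H'|\geq|H|/3$ satisfies $\E\|\theta_{H'}\|_{\cB}\leq C\iota^{5/2}\sqrt{L/\Lambda}$.
\end{lemma}

\begin{lemma}\label{lem:reward}
For each stage, except with probability $\exp(-\iota)$, either the stage is not completed or
\begin{equation}\label{eq:stage}
\|(\hat r-r)_{H'}\|_{\cB}\leq Cb\,\iota^{-3/2},
\end{equation}
where the subscript denotes restriction to the classes in $H'$.
\end{lemma}

\begin{proof}
Condition on everything generated before the phase and on the path during the phase. The actions in a phase depend on rewards only through $c$, which was fixed before it. So the recorded trials, $V_g$, $\cB$, and $H'$ are now fixed. The variables $\zeta_t=\|\boldsymbol r_t(x_t)\|_1-r(x_t)$ remain independent and centered, with values in $[-1,1]$.

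Index the recorded trials by $j$, with counts $n_j$, and put $\sigma_{j,g}^2=\sigma_g^2(n_j)$. Their totals are
\[
Y_{j,g}=\ip{n_{j,g}}{r_g}+\sum_{t\in j:\,x_t\in g}\zeta_t+\beta_{j,g},
\]
where $\beta_{j,g}$ is the unpaid reward of $g$ before the trial minus that after it. By \eqref{eq:backlog}, $\sum_g|\beta_{j,g}|\leq2d\iota$. Hence $\hat r_g-r_g=Z_g+B_g$, with
\[
Z_g=V_g^{-1}\sum_j\frac{n_{j,g}}{\sigma_{j,g}^2}\sum_{t\in j:\,x_t\in g}\zeta_t,\qquad
B_g=V_g^{-1}\Big(\sum_j\frac{n_{j,g}\beta_{j,g}}{\sigma_{j,g}^2}-\lambda r_g\Big).
\]

\emph{Bias.} For $\mu\in\cB$ we have $|\mu|\leq L$ and $\Phi(\mu)\leq1$. Therefore $\sum_g\mu_g^\top V_g^{-1}\mu_g\leq2L/\Lambda$. If $V=QQ^\top$ is invertible, then $(Qz)^\top V^{-1}Qz\leq\|z\|_2^2$. With Lemma~\ref{lem:count}(b), this gives
\[
\sum_gB_g^\top V_gB_g\leq\sum_{j,g}\frac{\beta_{j,g}^2}{\sigma_{j,g}^2}+\lambda SA\leq\frac{Cmd^2\iota^4S^2A+\Lambda(m+S)SA}{L}.
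\]
By \eqref{eq:kb}, $(m+S)SA\leq2m\bar\kappa$. Cauchy--Schwarz now yields $\|B_{H'}\|_{\cB}\leq Cd\iota^2\sqrt{m\bar\kappa}\leq Cb\iota^{-7}$.

\emph{Noise.} Write $Z_{H'}=\sum_t\zeta_tv_t$ with fixed vectors $v_t$. Since $|n_{j,g}|\leq\sigma_{j,g}^2$, the matrix $\sum_tv_tv_t^\top$ is at most the covariance of $\theta_{H'}$. In the convex order, $\zeta_t$ is dominated by a random sign, which is dominated by $\mathcal N(0,\pi/2)$. So $Z_{H'}$ is dominated by $\sqrt{\pi/2}\,\theta_{H'}$.

Every seminorm of a centered Gaussian vector satisfies $(\E\|\theta\|^k)^{1/k}\leq C\sqrt k\,\E\|\theta\|$ for $k\geq1$ \citep[Section 3.1]{lt}. Take $k=\iota$ and use Markov's inequality and Lemma~\ref{lem:width}. Except with probability $\exp(-\iota)$,
\[
\|Z_{H'}\|_{\cB}\leq C\iota^3\sqrt{b/(\Lambda\epsilon)}\leq Cb\iota^{-3/2},
\]
because $b\geq\iota^9/(\Lambda\epsilon)$.
\end{proof}

Suppose \eqref{eq:good} and \eqref{eq:stage} hold throughout a phase, and take $\hat p$ and $e$ at its end. Every stage's set $\cB$ contains all flows of $\hat p$ of cost at most $b$. Summing \eqref{eq:stage} over the stages and rescaling flows gives $\pm(\hat r-r)\preceq_{\hat p}\eta c$, if $C_0$ is large. In particular, $r$ is an admissible choice of $\tilde r$. Together with the stopping rule of the last stage, this shows
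\begin{equation}\label{eq:out}
\pm(\tilde r-r)\preceq_{\hat p}2\eta c,\qquad e\preceq_pc/b,\qquad e\preceq_{\hat p}c/b.
\end{equation}

\subsection{Validity of the next cost}

\begin{lemma}\label{lem:update}
If $c$ is valid at $\epsilon$ and \eqref{eq:good} and \eqref{eq:out} hold, then $\hat\Delta$ exists and $c'=\hat\Delta+\epsilon/2$ is valid at $\epsilon/2$.
\end{lemma}

\begin{proof}
\emph{Diameter.} Play $x$ and return to its state by a fastest route. The expected counts form a flow $\mu$ of $p$ with $\mu(x)\geq1$ and $|\mu|\leq D+1$. Since $c\preceq_p16$, we get $e(x)\leq32D/b<1/(2D)$ for every $x$.

By \eqref{eq:hel} and Lemma~\ref{lem:tv}, a fastest policy for $p$ reaches its target within $2D$ steps under $\hat p$ with probability at least $1/4$, from any start. So $\hat p$ has diameter at most $8D$. Lemma~\ref{lem:pot} gives the existence of $\hat\Delta$ and $\epsilon/2\leq c'\leq10D$.

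Lemma~\ref{lem:transfer}, \eqref{eq:hel}, and \eqref{eq:out} now give the following rule, since $120D^2/b\leq\eta$. For $\{q,q'\}=\{p,\hat p\}$, $f\geq0$, and $0\leq f'\leq24D$,
\begin{equation}\label{eq:rule}
f\preceq_qf'\quad\Longrightarrow\quad f\preceq_{q'}2f'+\eta c.
\end{equation}
In particular, $c\preceq_{\hat p}17(\Delta+\epsilon)$.

\emph{Transition error.} We have $h(s)-ph(x)\leq\Delta(x)+1$, so
\[
\mathrm{Var}(x)\leq p(h^2)(x)-h(s)^2+2D(\Delta(x)+1).
\]
Thus $\epsilon\mathrm{Var}/D\preceq_p4\epsilon$, and \eqref{eq:rule} gives $\epsilon\mathrm{Var}/D\preceq_{\hat p}9c$. By \eqref{eq:good}, the AM--GM inequality, and $b\geq D/(\eta^2S\epsilon)$,
\[
|(\hat p-p)h|\leq\frac{\eta\epsilon\mathrm{Var}}D+\frac{De}{\eta\epsilon S}\preceq_{\hat p}10\eta c.
\]

\emph{Comparison of the gaps.} Let $\hat\rho$ be the optimal average for $(\hat p,\tilde r)$, and put $\delta=\hat\rho-\rho^*$. On flows of $\hat p$, the functions $\hat\Delta-\Delta-\delta$ and $r-\tilde r-(\hat p-p)h$ have the same integral. Hence
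\begin{equation}\label{eq:cmp}
\pm(\hat\Delta-\Delta-\delta)\preceq_{\hat p}12\eta c\preceq_{\hat p}(\Delta+\epsilon)/20.
\end{equation}
Evaluating at a unit flow with $\ip\mu{\hat\Delta}=0$ gives $\delta\leq\epsilon/20$.

Next, let $z$ be the minimum of $\ip\mu\Delta$ over unit flows of $\hat p$. Then $z\preceq_{\hat p}\Delta$, so $z\preceq_p2\Delta+\eta c$. At $\mu^*$ this gives $z\leq8\eta\epsilon$. Evaluating \eqref{eq:cmp} at the minimizer gives $-\delta\leq z+(z+\epsilon)/20\leq3\epsilon/20$.

Put $G=\Delta+\epsilon/2$. We have shown $\pm(c'-G)\preceq_{\hat p}\Delta/20+\epsilon/5\leq G/2$. So $G\preceq_{\hat p}2c'$ and $c'\preceq_{\hat p}2G$. By \eqref{eq:rule}, $G\preceq_p4c'+\eta c$ and $c'\preceq_p4G+\eta c$. Since $\eta c\preceq_pG/2$, it follows that $G\preceq_p8c'$ and $c'\preceq_p8G$.
\end{proof}

\subsection{Summing the regret}

The expected regret equals $\E\sum_t(\rho^*-r(x_t))$. Call a trial or attempt \emph{regular} if neither \eqref{eq:good} nor \eqref{eq:stage} has failed before it starts. The probability of any failure is at most $1/T$, so all other steps contribute at most $1$. By induction with Lemma~\ref{lem:update}, until a failure occurs every required choice exists and the cost is valid.

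Let $\epsilon_*,b_*,L_*$ be the values for the final call. Then $\frac12\sqrt{\Gamma/T}\leq\epsilon_*\leq\sqrt{\Gamma/T}$, and $b\leq b_*$ throughout. Without a failure, the final call never returns, because $L_*\mu^*/8$ belongs to $\cB$ and has $\Phi=2$.

An attempt has regret at most $2D$. For a regular trial, apply Lemma~\ref{lem:pot} to $\rho^*-r\preceq_p8c$. The resulting $\phi$ varies by at most $81D^2$, and the trial has cost at most $4b+10D$. By optional stopping, its conditional expected regret is at most $8(4b+10D)+81D^2\leq Cb_*$. This also holds if the trial is cut at time $T$.

A successful trial is either recorded or lies in a round with $\ip ne\geq1$. The final call records at most $16T/L_*$ trials. By Lemma~\ref{lem:count}, at most $CS^2A\iota^4+16T/L_*$ trials succeed. By Lemma~\ref{lem:trial}, the expected number of regular trials is at most four times this number, plus four for a trial cut by the horizon.

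Likewise, a successful attempt either ends the travel of its round or has $\ip ne\geq1$. So the expected number of regular attempts obeys the same bound up to a constant. Therefore
\[
\E[\mathrm{Reg}(T)]\leq Cb_*\big(S^2A\iota^4+T/L_*\big)=CS^2A\iota^4b_*+C\epsilon_*T.
\]
Substituting \eqref{eq:par} proves the theorem.\qed

\section{Proof of Lemma~\ref{lem:width}}\label{app:width}

We use the facts that $|\mu|\leq L$ and $\Phi(\mu)\leq1$ on $\cB$. For $J\subseteq H$, define the flows that use no class of $J$ heavily:
\[
\cB_J=\{\mu\in\cB:\ |\mu_g|\leq2L/|H|\ \text{ for all }g\in J\}.
\]
We first bound the noise on $\cB_J$. We then treat random flows that obey these constraints only on average. A minimax argument selects the classes.

\textbf{Step 1: Balanced flows.} We claim that
\begin{equation}\label{eq:slice}
\big(\E\|\theta_J\|_{\cB_J}^2\big)^{1/2}\leq C\iota^{3/2}\sqrt{L/\Lambda}.
\end{equation}
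Let $\Sigma_i$ be block diagonal with blocks $\Sigma_{g,i}$ for $g\in J$, and zero elsewhere. Then $\theta_J$ has the law of $\sum_i\Sigma_i^{1/2}\xi_i$, with independent standard Gaussian vectors $\xi_i$. For $\mu\in\cB_J$ and $g\in J$ we have $\sigma_g^2(\mu)\leq3L/|H|$. So $\Phi(\mu)\leq1$ gives
\begin{equation}\label{eq:rad}
\|\Sigma_i^{1/2}\mu\|_2^2\leq\frac{3L}{\Lambda(u_i+|H|)}.
\end{equation}

A linear function attains its maximum over $\cB_J$ at a vertex $\mu$ of the polytope $\cF(q)\cap\cB_J$, for some $q\in\cP$. Let $S_\mu$ be the number of states at which $\mu$ has mass. The flow equation of any other state vanishes identically on vectors supported in $\mathrm{supp}\,\mu$. Apart from nonnegativity and the flow equations, there are at most $|H|+1$ constraints. Hence $|\mathrm{supp}\,\mu|\leq S_\mu+|H|+1$.

At least $S_\mu-u_i$ elements of the support lie outside $X_i$. So at most $k=u_i+|H|+1$ lie in $X_i$. As $\Sigma_i$ vanishes outside $X_i$, the vector $\Sigma_i^{1/2}\mu$ lies in the span of $k$ columns of $\Sigma_i^{1/2}$. There are at most $(SA)^k$ such spans, and they do not depend on $q$.

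The orthogonal projection $\Pi$ onto one of these spans satisfies $\E\exp(\|\Pi\xi_i\|_2^2/4)\leq2^{k/2}$. Thus $\E\max_\Pi\|\Pi\xi_i\|_2^2\leq Ck\iota$. With \eqref{eq:rad}, this gives $\E\|\Sigma_i^{1/2}\xi_i\|_{\cB_J}^2\leq C\iota L/\Lambda$. The triangle inequality over the $I\leq C\iota$ levels proves \eqref{eq:slice}.

\textbf{Step 2: A polytope with few inequalities.} The set $\cP$ restricts each entry $q(s'|x)$ to an interval $[p^-(x,s'),p^+(x,s')]\subseteq[0,1]$. For $\omega\in\mathbb R^{\cX\times\mathcal S}$, put $\mu_\omega(x)=\sum_{s'}\omega(x,s')$. Consider the cone defined by
\[
\sum_a\mu_\omega(s,a)=\sum_x\omega(x,s),\qquad \mu_\omega(x)\geq0,\qquad p^-(x,s')\mu_\omega(x)\leq\omega(x,s')\leq p^+(x,s')\mu_\omega(x).
\]
Its image under $\omega\mapsto\mu_\omega$ is $\bigcup_{q\in\cP}\cF(q)$. Write its inequalities as $\ell_j(\omega)\geq0$ for $j=1,\dots,F$, where $F\leq3S^2A$. Adding $\ip{\mu_\omega}c\leq b$ gives a polytope $\Omega$ with image $\cB$. For each $j$ choose a maximizer of $\ell_j$ over $\Omega$, and let $\omega^\circ$ be the average of these $F$ points.

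\textbf{Step 3: Flows balanced on average.} Write $\theta_H$ as a linear function of a standard Gaussian vector $\xi$. We claim that for every measurable $\omega=\omega(\xi)\in\Omega$, there is $J\subseteq H$ with $|J|\geq|H|/2$ and
\begin{equation}\label{eq:avg}
\E\ip{\mu_\omega}{\theta_J}\leq C\iota^{5/2}\sqrt{L/\Lambda}.
\end{equation}
Replacing $\omega$ by $(\omega+\omega^\circ)/2$ halves the left side for every $J$. We may therefore assume $0\leq\ell_j(\omega)\leq2F\ell_j(\bar\omega)$ for all $j$, where $\bar\omega=\E\omega$. Put $\bar\mu=\mu_{\bar\omega}$ and
\[
J=\{g\in H:|\bar\mu_g|\leq2L/|H|\}.
\]
Since $|\bar\mu|\leq L$, we have $|J|\geq|H|/2$.

Let $\dot\omega=\sum_k\E[\omega\,\xi(k)]\,\xi(k)$ be the linear part of $\omega$, and put $\dot\mu=\mu_{\dot\omega}$. It satisfies the equalities of the cone. Since $\theta_J$ is linear in $\xi$, we also have $\E\ip{\dot\mu}{\theta_J}=\E\ip{\mu_\omega}{\theta_J}$.

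We recall the standard level-one inequality. If $0\leq Y\leq M\,\E Y$ with $\E Y>0$, then $\|\E[Y\xi]\|_2\leq\sqrt{2\log M}\,\E Y$. Indeed, for a unit vector $v$, Jensen's inequality gives $\exp(t\,\E[Y\ip v\xi]/\E Y)\leq M\exp(t^2/2)$, and one optimizes over $t$.

Apply this with $Y=\ell_j(\omega)$. If $\ell_j(\bar\omega)>0$, then $\ell_j(\dot\omega)/\ell_j(\bar\omega)$ is a centered Gaussian with variance at most $2\log(2F)$. If $\ell_j(\bar\omega)=0$, then $\ell_j(\dot\omega)=0$. The largest absolute value $R$ of these ratios therefore satisfies $\E R^2\leq C\log^2(2F)\leq C\iota^2$.

If $R=0$, then $\dot\mu=0$. Otherwise both points $(\bar\omega\pm\dot\omega/R)/2$ lie in the cone. Their images lie coordinatewise between $0$ and $\bar\mu$, so they belong to $\cB_J$. The difference of the images is $\dot\mu/R$. In all cases,
\[
\ip{\dot\mu}{\theta_J}\leq2R\,\|\theta_J\|_{\cB_J}.
\]
Cauchy--Schwarz and \eqref{eq:slice} prove \eqref{eq:avg}.

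\textbf{Step 4: Choosing the classes.} For $\gamma\in\mathbb R^H$, define
\[
W(\gamma)=\E\max_{\mu\in\cB}\sum_{g\in H}\gamma_g\ip{\mu_g}{\theta_g}.
\]
Then $W(\gamma)=\sup_z\ip\gamma z$, where $z$ ranges over the vectors $(\E\ip{(\mu_\omega)_g}{\theta_g})_{g\in H}$ obtained from measurable $\omega(\xi)\in\Omega$. These vectors form a bounded convex set. By \eqref{eq:avg} and the minimax theorem, some $\gamma\in[0,1]^H$ with $\sum_g\gamma_g\geq|H|/2$ has $W(\gamma)\leq C\iota^{5/2}\sqrt{L/\Lambda}$.

The set $H'=\{g:\gamma_g\geq1/4\}$ has at least $|H|/3$ elements. The function $W$ is convex and even in each coordinate, so it is nondecreasing in each $|\gamma_g|$. It is also positively homogeneous. Since $0\in\cB$ and $\theta_{H'}$ is symmetric,
\[
\E\|\theta_{H'}\|_{\cB}\leq2W(\mathrm 1_{H'})\leq8W(\gamma).
\]
This proves the lemma.\qed

\section{Proof of Theorem~\ref{thm:lower}}

For $S,A\geq10$, $D\geq20\log_AS$, and $T\geq DSA$, every learner has expected regret at least $0.015\sqrt{DSAT}$ on some MDP with immediate rewards and diameter at most $D$ \citep[Theorem 5]{jaksch}. This gives the first term. It also lets us assume $\kappa>SA$ and absorb additive constants below.

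Let $H$ and $\alpha$ attain \eqref{eq:kappa}, and put $u=u(H,\alpha)$. Then $u^2>S$, so $u\geq4$. Choose a set $U$ of $v=\lfloor u/2\rfloor$ of these states. At each, choose $k=\min\{\alpha,A-1\}\geq\alpha/2$ \emph{candidate} actions whose pairs lie in $\bigcup H$. Set
\[
K=\lceil8\log T\rceil,\qquad \epsilon^2=\frac{v^2k}{64K|H|T(\log v+3)}.
\]
Then $\epsilon T\geq\sqrt{\kappa T}/(C\log T)$. Since $T\geq S^4A$, we also have $\epsilon\leq1/(200S)$.

\textbf{Transitions.} The initial state is a hub $o\notin U$. Its first action pays $1$ and leads to a uniformly random state of $U$. Every action at $U$ leads back to $o$.

Arrange the other $S-v-1$ states in a balanced binary tree. It has $S-v\geq v$ unused child positions, which we fill with states of $U$ so that each occurs. The other actions at $o$ lead to the root. In the tree, the first action moves left and the others move right. Steps in the tree and steps from $o$ to the root are called \emph{detours}, and they pay $0$. The diameter is at most $2\log_2S+4\leq D$.

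\textbf{Rewards.} At $U$, a non-candidate pays $1/8+\epsilon$. This reward and those above are immediate and deterministic. Independently for each $s\in U$, let $z_s=0$ with probability $1/2$, and otherwise let $z_s$ be a uniformly random candidate. A candidate $x=(s,a)$ has mean
\[
r(x)=1/8+2\epsilon\,\mathrm 1(a=z_s).
\]
At each lag $0,\dots,v-1$, it pays an independent $\mathrm{Poisson}(Kr(x)/v)$ number of tokens, each worth $1/K$.

To meet the assumptions, replace a reward sequence by zero if it has more than $K$ tokens. Assumption~\ref{a2} then holds with parameter $v\leq d$. Since $\Pr\{\mathrm{Poisson}(K/4)\geq K\}\leq\exp(-K/2)\leq T^{-4}$, this changes each mean by at most $T^{-4}$. It changes the law of the interaction by at most $T^{-3}$ in total variation. The expected regret thus changes by at most $1$, and we analyze the untruncated rewards.

\textbf{Gaps.} Let $r^*_s$ be the best mean at $s\in U$. Then $\rho^*=\frac12(1+\frac1v\sum_sr_s^*)$. Take $h(s)=r_s^*-\rho^*$ on $U$ and $h=0$ elsewhere. The resulting gap $\Delta$ is $0$ for the first action at $o$, at least $1/2$ for detours, and $r_s^*-r(s,a)$ at $s\in U$. Moreover $\E[\mathrm{Reg}(T)]\geq\E\sum_t\Delta(x_t)-1$.

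If $\E_z\sum_t\Delta(x_t)>\epsilon T$ for some $z$, we are done. Otherwise the number $M$ of detours satisfies $\E_zM\leq2\epsilon T$ for all $z$.

\textbf{Information.} Let $n_t(x)$ count the plays of the candidate $x$ at times $t-v+1,\dots,t$, and put $n_t(g)=\sum_{x\in g}n_t(x)$. The deterministic rewards can be subtracted from the observations. Given the history and the current action, the numbers of tokens paid to the classes at time $t$ are independent Poisson variables. The mean for $g$ is $\frac Kv\sum_{x\in g}n_t(x)r(x)\geq Kn_t(g)/(8v)$.

Suppose $z_s=0$, and let $z^x$ be obtained by setting $z_s=a$, where $x=(s,a)$ is a candidate in the class $g(x)$. We have $\mathrm{KL}(\mathrm{Poisson}(y)\|\mathrm{Poisson}(y+\delta))\leq\delta^2/(2y)$. So the chain rule gives
\[
\mathrm{KL}(\mathbb P_z\|\mathbb P_{z^x})\leq\frac{16K\epsilon^2}v\sum_t\E_z\frac{n_t(x)^2}{n_t(g(x))},
\]
with $0/0=0$. All candidates lie in $|H|$ classes, so
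\begin{equation}\label{eq:crowd}
\sum_x\frac{n_t(x)^2}{n_t(g(x))}\leq|H|\,n_t^*,
\end{equation}
where $n_t^*$ is the largest number of visits to one state of $U$ in the window.

Draw in advance, for each time, the uniform state that the hub would select. In a window of $v$ times, the number $Q$ of draws equal to a given state has $\E\exp(Q)\leq\exp(2)$. The expected maximum over the states is therefore at most $\log v+2$. Every other visit to $U$ follows a detour, and it lies in at most $v$ windows. Hence
\[
\sum_t\E_zn_t^*\leq T(\log v+2)+v\,\E_zM\leq T(\log v+3).
\]
By the choice of $\epsilon$, for every $z$,
\begin{equation}\label{eq:kl}
\sum_{x=(s,a):\,z_s=0}\mathrm{KL}(\mathbb P_z\|\mathbb P_{z^x})\leq vk/4.
\end{equation}

\textbf{Regret.} We finish with Assouad's argument. Let $\hat z_s$ be the candidate played in more than half of the visits to $s$, or $0$ if there is none. Given the other coordinates of $z$, Pinsker's inequality shows
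\[
\Pr\{\hat z_s\neq z_s\}\geq\frac1{2k}\sum_a\Big(1-\sqrt{\mathrm{KL}(\mathbb P_z\|\mathbb P_{z^{(s,a)}})/2}\Big),
\]
where the sum is over candidates and the divergence is taken at $z_s=0$. Since $\Pr\{z_s=0\}=1/2$, \eqref{eq:kl} shows that this divergence is at most $1/2$ on average over $s$, $a$, and the other coordinates. By Jensen's inequality, the error probability averaged over $s$ is at least $1/4$.

With probability at least $1-16\epsilon$, we have $M\leq T/8$. In that case at least $(T-1)/2-M\geq T/4$ visits to $U$ come directly from the hub. Successive selections of the hub are independent and uniform. By Chernoff's bound, the first $\lceil T/4\rceil$ of them include each state at least $T/(8v)$ times, except with probability $v\exp(-T/(32v))$. The two failure probabilities sum to less than $1/8$.

If $\hat z_s\neq z_s$, at least half of the visits to $s$ have gap at least $\epsilon$. Averaging over $z$,
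\[
\E\sum_t\Delta(x_t)\geq\frac\epsilon2\cdot\frac T{8v}\cdot v\Big(\frac14-\frac18\Big)=\frac{\epsilon T}{128}.
\]
Some $z$ attains this bound, which proves the statement for fixed partitions.

If the learner assigns the classes itself, take $u=S$ and $\alpha=A$, and replace $|H|$ by $m$. Let $n_t(x,g)$ count the plays of $x$ in the window that were assigned to $g$. The left side of \eqref{eq:crowd} becomes $\sum_g\sum_xn_t(x,g)^2/n_t(g)$, which is at most $m\,n_t^*$. The rest of the proof is unchanged.\qed

\end{document}
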